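# High Resolution Pursuit Can Need Linearly Many Iterations on a Sum of Two Wavelet Packets

Claude

*Autonomous unpublished manuscript*

## Abstract

High resolution pursuit (HRP) is a variant of matching pursuit which scores each dictionary element by its worst local fit. Jaggi, Karl, Mallat and Willsky proved that every iteration removes at least a fraction $1/P$ of the residual energy of a signal of length $P$. We show that, for wavelet packet dictionaries, this guarantee cannot be improved even on sparse signals.

For every Daubechies or Symmlet filter other than Haar, we give a sum of two orthogonal periodic wavelet packets which matching pursuit recovers in two steps. At every depth beyond a constant independent of $P$, HRP selects only Diracs during its first $P-O(1)$ iterations on this signal. In $L^2[0,1]$ it makes no progress at all.

A second example covers every fixed positive depth, provided that a fixed number of the coarsest scales is omitted from the dictionary. For every finite filter with more than two nonzero taps, there is an open set of signals, with the constant signal in its closure, on which the first $\Omega(P)$ selections are Diracs.

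## 1 Introduction

Greedy algorithms build a representation of a signal from a redundant dictionary, one element at a time. The best known is matching pursuit (MP) [13], which tends to merge features that lie close together. Basis pursuit (BP) [2] often separates such features, but requires a large linear program. Jaggi, Karl, Mallat and Willsky [9] proposed high resolution pursuit (HRP) in order to combine the resolution of BP with the cost of MP. A related algorithm for sound signals appears in [8]. HRP writes each element as a sum of elements $k$ scales finer, and accepts it only to the extent that all of these agree with the residual.

The convergence theorem of [9] states that, for signals of length $P$ and dictionaries containing the Diracs, the residuals satisfy

$$\|R^{n+1}f\|^2\le\Big(1-\frac1P\Big)\|R^nf\|^2. \tag{1}$$

The Diracs alone achieve this rate. One would expect much more when $f$ is a sum of a few dictionary elements, and the complexity analysis of [9] assumes far fewer than $P$ iterations.

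For MP, this expectation is correct. MP converges in every Hilbert space [10, 13]. If $f=\sum\lambda_ig_i$ with $g_i$ in the dictionary, then [5]

$$\|R^nf\|\le n^{-1/6}\sum|\lambda_i| \tag{2}$$

in every dimension. The optimal exponent is about $0.182$ [11].

We show that HRP has neither property for wavelet packets, including those built from the Symmlet and six tap Daubechies filters used in [9]. There are two lower bounds.

* **Every depth, truncated dictionary.** Omit the scales at which packets wrap around onto themselves. For every filter with more than two nonzero taps and every fixed $k\ge1$, HRP spends its first $\Omega(P)$ iterations on Diracs for suitable, arbitrarily small perturbations of the constant signal (Theorem 1). For two tap filters, the rate on coarse scale signals is independent of $P$.
* **Large depth, full dictionary.** Suppose that the scaling function is absolutely continuous and has orthonormal translates. There is a sum of two orthogonal elements on which HRP selects only Diracs for $P-O(1)$ iterations, however ties are broken (Theorem 2 and Section 5.1). This holds for all $k\ge k_0$, where $k_0$ depends on the filter and the example but not on $P$. At these depths, HRP stalls on the same signal in $L^2[0,1]$.

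We know of no earlier lower bound for HRP with wavelet packets. The closest results concern other algorithms. DeVore and Temlyakov [5] constructed a dictionary in which MP converges only polynomially on a sum of two elements. Gribonval [7] constructed a counterexample to the convergence of partially greedy algorithms. Berná [1] showed that a relaxed greedy algorithm with summable step sizes stagnates on two elements. In our examples, both the dictionary and the step rule are those of [9].

Section 2 describes the dictionary and the algorithm. Sections 3 and 4 prove the two lower bounds. Section 5 compares HRP with MP and BP on explicit signals, and Section 6 discusses complexity.

## 2 Pursuit with Wavelet Packet Dictionaries

This section fixes notation and proves two facts about finite filters. Background on conjugate mirror filters can be found in [3].

### 2.1 The Dictionary Structure

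Let $h$ be a real filter supported in $\{0,\dots,N\}$, with

$$h[0]h[N]\ne0,\qquad \sum_nh[n]=\sqrt2,\qquad \sum_nh[n]h[n+2m]=\delta[m].$$

Then $N$ is odd, and the even taps and the odd taps each sum to $2^{-1/2}$. Put $h_0=h$ and $h_1[n]=(-1)^nh[N-n]$, and define

$$(H_au)[i]=\sum_nu[n]\,h_a[i-2n],\qquad a\in\{0,1\}.$$

The maps $H_0$ and $H_1$ are isometries with orthogonal, complementary ranges. This is true on $\ell^2(\mathbb Z)$. It is also true from $2^j$-periodic to $2^{j+1}$-periodic sequences, with inner products taken over one period.

For a binary word $a=a_1\cdots a_d$ of length $|a|=d$, let $H_a=H_{a_1}\cdots H_{a_d}$. A word is *low-pass* if it contains no $1$. The sequence $H_a\delta$ is supported in $[0,(2^d-1)N]$. Its sum is $2^{d/2}$ if $a$ is low-pass, and zero otherwise.

Signals are $P$-periodic sequences, with $P=2^L$. Let $e_{j,n}$ be the indicator of $n+2^j\mathbb Z$. The dictionary elements of scale $j$ are

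$$g_{a,n}=H_ae_{j,n},\qquad |a|=L-j,\quad n\in\mathbb Z/2^j\mathbb Z.$$

Thus $g_{a,n}$ is the periodization of $(H_a\delta)[\,\cdot-2^{|a|}n]$. The elements of each scale form an orthonormal basis, and those of scale $L$ are the Diracs. The *full dictionary* contains the scales $0\le j\le L$. The dictionary *truncated at $j_0$* contains the scales $j_0\le j\le L$.

Let $V_j$ be the span of the low-pass elements of scale $j$. These spaces increase with $j$, and

$$g_{a,n}\in V_{L-r}\ominus V_{L-r-1}\quad\text{if $a$ begins with }0^r1. \tag{3}$$

### 2.2 High Resolution Pursuit

Fix a depth $k\ge1$. For $g=g_{a,n}$ of scale $j$, split the word as $a=bc$ with $|c|=\min(k,|a|)$. Then

$$g=\sum_iv[i]\,g_{b,i},\qquad v=H_ce_{j,n}, \tag{4}$$

where the sum is over one period of $v$. We call $v$ the *pattern* of $g$. The elements $g_{b,i}$ with $v[i]\neq0$ are its *children*. When fewer than $k$ finer scales exist, the children are Diracs.

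For a residual $R$, form the ratios $\rho_i=\langle R,g_{b,i}\rangle/v[i]$ over all children. If they are all positive or all negative, the similarity $S(R,g)$ is the ratio of least modulus. Otherwise $S(R,g)=0$, and we say that $g$ is *blocked*. Note that $S$ is continuous in $R$.

The definition in [9] also includes $\langle R,g\rangle$ among the ratios. This makes no difference, because $\langle R,g\rangle=\sum v[i]^2\rho_i$ is a convex combination of the others. The same identity gives

$$|S(R,g)|\le|\langle R,g\rangle|,\qquad \|R-S(R,g)g\|^2\le\|R\|^2-S(R,g)^2. \tag{5}$$

HRP starts from $R^0f=f$. At step $n$ it selects an element $g$ maximizing $|S(R^nf,g)|$ and sets $R^{n+1}f=R^nf-S(R^nf,g)g$. A *run* is any sequence of selections obeying this rule. The similarity of a Dirac is the value of the corresponding sample, so selecting it sets that sample to zero.

### 2.3 Two Properties of Finite Filters

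Both lemmas below use the following observation.

> $(*)$ A nonzero sequence in $H_0\ell^2(\mathbb Z)$ or $H_1\ell^2(\mathbb Z)$ cannot be supported in $N$ consecutive integers.

Indeed, if $H_au$ is finitely supported, so is $u=H_a^*H_au$. The first and last nonzero entries of $u$ then produce nonzero entries of $H_au$ at distance at least $N$.

The first lemma says that packets have small entries and change sign. Part (b) is a discrete form of the familiar fact that a continuous orthonormal scaling function cannot be nonnegative.

**Lemma 1** *(a) There is $\lambda\in(0,1)$ such that $\|H_a\delta\|_\infty\le\lambda^{|a|}$ for every word $a$.*

*(b) If $h$ has more than two nonzero taps, then $H_a\delta$ takes both signs for every nonempty word $a$.*

**Proof :** (a) Let $u\ne0$ be supported in $N$ consecutive integers. The same is then true of the supports of $H_0^*u$ and $H_1^*u$. By $(*)$, both have norm strictly less than $\|u\|$. Up to even translations, there are only two positions for the supporting interval. Compactness therefore gives $\lambda<1$ such that both norms are at most $\lambda\|u\|$. Now iterate, using $(H_a\delta)[t]=(H_a^*\delta[\,\cdot-t])[0]$.

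(b) If $a$ contains a $1$, then $H_a\delta$ is nonzero and has sum zero. Otherwise, let $y=H_0^d\delta$, which has positive sum. Its translates by multiples of $2^d$ are orthonormal and add up to the constant $2^{-d/2}$. If $y\ge0$, these translates have disjoint supports, so every nonzero entry of $y$ equals $2^{-d/2}$. The end entries are $h[0]^d$ and $h[N]^d$. Hence $h[0]^2=h[N]^2=1/2$, and all other taps vanish. □

The *window* of a sequence $u$ at $n$ is

$$W_nu=(u[n-N+1],\dots,u[n]).$$

Windows evolve by the transition matrices used in [4] and, for packets, in [15]. The next lemma says that these matrices are invertible. It is a discrete form of the local linear independence theorems of Meyer [14] and of Lemarié and Malgouyres [12]. We include a proof for completeness.

**Lemma 2** *For $a,\epsilon\in\{0,1\}$ there are invertible matrices $T_{a,\epsilon}$ with $W_{2n+\epsilon}(H_au)=T_{a,\epsilon}W_nu$. Consequently, there is $\sigma\in(0,1)$ such that for every word $c$,*

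$$\|W_i(H_ce_{j,n})\|_1\ge\sigma^{|c|}\qquad\text{whenever }2^{|c|}n\le i<2^{|c|}(n+1). \tag{6}$$

**Proof :** The support of $h_a$ shows that $W_{2n+\epsilon}(H_au)$ depends only on $W_nu$, through a matrix independent of $n$.

To prove injectivity, take $n=N-1$ and $u$ supported in $[0,N-1]$. Suppose that $y=H_au$, which is supported in $[0,3N-2]$, vanishes on $[N-1+\epsilon,2N-2+\epsilon]$. Let $y_-$ and $y_+$ be its parts on the two sides of this gap. No translate of $h_{1-a}$ meets both parts. Hence $H_{1-a}^*y=0$ implies $H_{1-a}^*y_\pm=0$, so each part lies in the range of $H_a$. Each part is supported in $N$ consecutive integers. By $(*)$, $y=0$, and so $u=0$.

Inequality (6) follows by iteration from $\|W_ne_{j,n}\|_1\ge1$. □

## 3 HRP with Truncated Dictionaries

### 3.1 The Constant Signal

Fix $j_0$ with $2^{j_0}\ge N$, and truncate the dictionary at $j_0$. No element or pattern then overlaps itself under periodization. The constant signal $\mathbf 1$ is a combination of $2^{j_0}$ orthogonal elements, so eight elements suffice for a six tap filter.

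Every pattern other than that of a Dirac takes both signs, while the constant signal has the same inner product with all the children. So HRP must begin with a Dirac. The difficulty is that the resulting zeros may unblock other elements.

We control this by removing the samples in van der Corput order. For $0\le n<P$, let $t_n$ be the integer obtained by reversing the $L$ binary digits of $n$.

**Theorem 1** *Let $h$ have more than two nonzero taps, let $2^{j_0}\ge N$, and let $k\ge1$. There is a power of two $M=M(h,k)$ such that the following holds for all $P\ge\max(M,2^{j_0})$, with the dictionary truncated at $j_0$.*

*(a) For $f=\mathbf 1$, some run begins with the Diracs at $t_0,\dots,t_{P/M-1}$. Along this run,*

$$\|R^nf\|^2=(1-n/P)\|f\|^2,\qquad 0\le n\le P/M.$$

*(b) If $f$ is sufficiently close to $\mathbf 1$ and $f[t_0]>f[t_1]>\dots>f[t_{P-1}]$, then every run begins with these Diracs. In this case $\|R^nf\|^2\ge(1-2n/P)\|f\|^2$ for $n\le P/M$.*

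**Proof :** By Lemma 1(b), there is $\mu>0$ such that every $H_c\delta$ with $1\le|c|\le k$ has one entry at least $\mu$ and another at most $-\mu$. Choose $\ell_0$ with $N\lambda^{\ell_0}/\mu\le\lambda$, and then a power of two $M\ge N2^{\ell_0+k}$.

Let $n<P/M$, let $X=\{t_0,\dots,t_{n-1}\}$, and put $R=\mathbf 1-\mathbf 1_X$. The set $X$ has two properties:

* Its points are multiples of $M$.
* For every $\ell\le L$, it is a union of complete residue classes modulo $2^\ell$ and a subset of one further class.

We claim that $|S(R,g)|\le\lambda$ for every element $g$ of scale less than $L$. Write $g$ as in (4), and put $\ell=|b|$.

Suppose first that $\ell\ge\ell_0$. The children are translates of one another by multiples of $2^\ell$. The constant and the complete classes therefore contribute the same amount $A$ to each inner product. A child meets the incomplete class in at most $N$ points, so Lemma 1(a) gives

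$$|\langle R,g_{b,i}\rangle-A|\le N\lambda^\ell .$$

Take $i,i'$ with $v[i]\ge\mu$ and $v[i']\le-\mu$. If $g$ is not blocked, the two corresponding inner products have opposite signs and moduli at least $\mu|S(R,g)|$. Hence $2\mu|S(R,g)|\le2N\lambda^\ell$, which proves the claim in this case.

Suppose next that $\ell<\ell_0$. Then $g$ and each of its children meet $X$ in at most one point. If $g$ is not low-pass, it has sum zero, so $|S(R,g)|\le|\langle R,g\rangle|\le\lambda$. If $g$ is low-pass, every child has $\langle R,g_{b,i}\rangle\ge2^{\ell/2}-1\ge0$. Since $v$ takes both signs, $g$ is blocked. The claim follows.

Every Dirac outside $X$ has similarity $1>\lambda$, which proves (a). By continuity of $S$, the Diracs outside $X$ still beat all other elements when $\mathbf 1$ is replaced by a sufficiently close $f$. The ordering of the samples then forces the selection of $t_n$, and (b) follows. □

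The first step in (a) attains equality in (1). In contrast, any $f$ with $\|f-\mathbf 1\|_\infty\le P^{-1/2}$ has an expansion with $\sum|\lambda_i|\le(2^{j_0/2}+1)\sqrt P$. By (2), MP reaches any fixed relative error on these signals in a number of steps independent of $P$.

### 3.2 Two Tap Filters

The assumption on the filter in Theorem 1 is necessary.

**Proposition 1** *Let $h$ have two nonzero taps, and let $f\in V_J$, where $J$ is a scale of the dictionary. At every depth, every run satisfies $\|R^nf\|^2\le(1-2^{-J})^n\|f\|^2$.*

**Proof :** Here $h[0]=h[N]=2^{-1/2}$. The low-pass elements are then the normalized indicators of the sets of a nested sequence of partitions.

A nonzero $R\in V_J$ is constant on the sets of scale $J$. Hence $S(R,g)=\langle R,g\rangle$ for the $2^J$ low-pass elements of that scale. The largest of these values has modulus at least $2^{-J/2}\|R\|$. Finer low-pass elements have inner products of strictly smaller modulus than this largest value. By (3), every other element either lies in $V_J$ or is orthogonal to it.

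The selected element therefore lies in $V_J$, and (5) completes the induction. □

## 4 HRP with Full Dictionaries

We now turn to exactly sparse signals in the full dictionary, and follow every run almost to its end. Let $\phi$ be the scaling function. It is supported in $[0,N]$, has integral one, and satisfies $\phi(x)=\sqrt2\sum h[n]\phi(2x-n)$. In Sections 4 and 5 we assume:

> **(A)** $\phi$ is absolutely continuous, and its integer translates are orthonormal.

Appendix A verifies (A) for all Daubechies and Symmlet filters other than Haar. Under (A) we have $\sum_n\phi(x-n)=1$. Moreover, $h$ has more than two nonzero taps, since two taps would give $\phi=N^{-1}\mathbf 1_{[0,N]}$. In particular, $N\ge3$.

### 4.1 Admissible Signals

For a continuous function $F$, define the local averages

$$A_jF[i]=\int F\big(2^{-j}(i+y)\big)\phi(y)\,dy.$$

We call $2^{-j}[i,i+N]$ the *footprint* of the index $i$ at scale $j$. We call $2^{-j}[n,n+1]$ a *cell* of scale $j$.

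Let $\mathcal V_j\subset L^2[0,1]$ consist of the 1-periodic functions $F(x)=\sum_iu[i]\phi(2^jx-i)$, where $u$ has period $2^j$. For such a function, $u=A_jF$ and $A_{j+1}F=\sqrt2H_0A_jF$.

The map $P^{-1/2}A_L$ is an isometry from $\mathcal V_L$ onto the signal space, and it takes $\mathcal V_j$ onto $V_j$. It identifies each element $g$ with a continuous function $G$. This function does not change if we increase $L$ and prefix zeros to the word of $g$. The union over $L$ is the periodic wavelet packet dictionary $\mathcal D_\infty$ of $L^2[0,1]$. Children and similarities in $\mathcal D_\infty$ are defined by (4) with $L$ sufficiently large.

Call $F\in\mathcal V_J$ *admissible* if it has the following three properties.

1. $F$ is constant on no interval.
2. At each of its zeros, $F$ is differentiable with nonzero derivative.
3. For every $G\in\mathcal D_\infty$, the product $FG$ takes both signs.

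The following lemma shows, among other things, that admissible functions are plentiful.

**Lemma 3** *(a) If $U(x)=\sum u[i]\phi(2^jx-i)$ vanishes on a subinterval of the cell $2^{-j}[n,n+1]$, then $W_nu=0$.*

*(b) Every nonzero finite sum $\sum u[i]\phi(2^jx-i)$ changes sign infinitely often.*

*(c) Let $U\in\mathcal V_J$ be constant on no interval. Then $U+\theta$ is admissible for almost every $\theta$ for which it takes both signs.*

**Proof :** (a) At a sufficiently fine scale $j'$, the subinterval contains the footprints of $N$ consecutive indices. Thus $W_i(H_0^{j'-j}u)=0$ for some $i$ with $\lfloor 2^{j-j'}i\rfloor=n$. Apply Lemma 2.

(b) By (a), the zeros of $\phi$ are nowhere dense in $[0,N]$. So $\phi(x)\phi(x+N-1)$ is not identically zero on $[0,1]$. Its integral there is zero, by orthogonality. Hence $\phi$ takes both signs on $(0,1)$ or on $(N-1,N)$.

For $0\le x\le1$, the scaling equation gives

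$$\phi(x/2)=\sqrt2h[0]\phi(x),\qquad \phi(N-x/2)=\sqrt2h[N]\phi(N-x).$$

It follows that $\phi$ takes both signs arbitrarily near one endpoint of its support. Near the corresponding endpoint of its own support, a finite sum reduces to a single nonzero term. This proves (b).

(c) Property 1 is clear. An absolutely continuous function maps the set where its derivative is zero or undefined to a null set. This gives property 2 for almost every $\theta$.

Property 3 holds for the constant element by assumption. Let $G$ be any other element, of scale $j$ and position $n$. By (a) and Lemma 2, the closure of $\{G\ne0\}$ is the image of $2^{-j}[n,n+N]$ on the circle. This set is connected.

The function $G$ takes both signs. If it is not low-pass, this is because its mean is zero. If it is low-pass, then $j\ge1$ and $G$ is orthogonal to $G(\cdot-2^{-j})$. The product of these two functions is not identically zero, so $G$ cannot have one sign.

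By connectedness, some point $x_G$ lies in the closures of both $\{G>0\}$ and $\{G<0\}$. Then $(U+\theta)G$ takes both signs unless $\theta=-U(x_G)$. Only countably many values of $\theta$ are excluded. □

For the rest of this section, fix an admissible $F\in\mathcal V_J$, and let $f=A_LF$ with $L\ge J$. This signal is a combination of at most $2^J$ elements, whatever the value of $P$. Constants may depend on $h$ and $F$, but not on $L$ or $k$.

Let $Z$ be the zero set of $F$. By properties 2 and 3, it has a finite, positive number $z$ of points in each period. Property 2 also gives

$$\kappa_1\operatorname{dist}(x,Z)\le|F(x)|\le C_1\operatorname{dist}(x,Z) \tag{7}$$

with $\kappa_1>0$.

The ratio $F(y)/F(x)$ tends to one uniformly as $|y-x|/\operatorname{dist}(x,Z)\to0$. Near $Z$ this follows from property 2, and elsewhere from uniform continuity. Since $\int\phi=1$, there is therefore $K\ge1$ such that, for all $j$ and $i$,

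$$\frac12\le\frac{A_jF[i]}{F(2^{-j}i)}\le\frac32\qquad\text{whenever }\operatorname{dist}(2^{-j}i,Z)\ge K2^{-j}. \tag{8}$$

### 4.2 Clean Intervals and Oscillating Patterns

As long as HRP selects Diracs, it erases samples in decreasing order of modulus. Accordingly, we call $R$ a *thresholding* of $f$ if there is $\tau\ge0$ such that

* $R[t]=0$ where $|f[t]|>\tau$,
* $R[t]=f[t]$ where $|f[t]|<\tau$, and
* $R[t]\in\{0,f[t]\}$ where $|f[t]|=\tau$.

In particular, $f$ is a thresholding of itself.

An interval is *clean* for $R$ if one of two things happens on the samples whose scale $L$ footprints lie in it: either $R=f$ on all of them, or $R=0$ on all of them. The footprint of the index of an element contains the footprints of all its samples. Hence, among elements $g'$ with footprints in one clean interval,

$$\text{either all }\langle R,g'\rangle=\langle f,g'\rangle,\qquad\text{or all }\langle R,g'\rangle=0. \tag{9}$$

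The erased set may be complicated. The next lemma shows that clean intervals nevertheless occur at every location and scale, uniformly in $\tau$.

**Lemma 4** *There is $\beta>0$ such that, for every $L\ge J$ and every thresholding $R$, each interval $I$ of length at most one contains a clean interval of length $\beta|I|$.*

**Proof :** Let $E$ be the span of the functions $\phi(\cdot+m)$, $0\le m<N$, restricted to $[0,1]$. This space has finite dimension. So there is $p$ such that every function in $E$ of supremum norm one oscillates by less than $1/\|\phi\|_1$ on intervals of length $2^{-p}$.

Let $Q$ be a cell of scale $j\ge J$. After rescaling, the restriction of $F-\tau$ to $Q$ belongs to $E$. It is nonzero by property 1. Take a subcell $Q'$ of scale $j+p$ containing a point $x^*$ where $|F-\tau|$ is largest on $Q$. Every sample with footprint in $Q'$ satisfies

$$|f[t]-F(x^*)|<|F(x^*)-\tau|.$$

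Thus $f[t]-\tau$ has one strict sign on these samples.

Repeat the argument inside $Q'$ with $-\tau$ in place of $\tau$. This gives a cell of scale $j+2p$ on which either all $|f[t]|>\tau$ or all $|f[t]|<\tau$. That cell is clean.

Finally, $I$ contains a cell of scale at least $J$ and length at least $2^{-J-2}|I|$. So we may take $\beta=2^{-J-2-2p}$. □

We also need high frequency patterns to change sign inside any prescribed interval that is not too short. The proof uses Widman's hole-filling device [16].

**Lemma 5** *There is a constant $C_0$ with the following property. Let $c=0^r1c'$, $q=|c'|$ and $k=|c|$. Then $v=H_ce_{j,n}$ takes both signs on every set of at least $C_0(q+1)2^{k-q}$ consecutive integers in $[2^kn,2^k(n+1))$.*

**Proof :** Put $\Lambda=2^{r+1}=2^{k-q}$, $y=H_0^rH_1\delta$ and $u=H_{c'}e_{j,n}$. The translates $y_m=y[\,\cdot-\Lambda m]$ are orthonormal in $\ell^2(\mathbb Z)$. Each has sum zero and is supported in $[\Lambda m,\Lambda(m+N))$. We have

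$$v=\sum_mu[m]y_m,\qquad u[m]=\sum_iv[i]y_m[i].$$

The entries of $y$ are the coefficients of the wavelet $\psi(x)=\sqrt2\sum h_1[n]\phi(2x-n)$ in the orthonormal system $\Lambda^{1/2}\phi(\Lambda x-i)$. Hence $\|y\|_\infty\le\Lambda^{-1/2}\|\psi\|_\infty\|\phi\|_1$. Also $\|y\|_1\le(\Lambda N)^{1/2}$. So $N\|y\|_\infty\|y\|_1\le B$ for a constant $B$ depending only on $h$.

Suppose that $v\ge0$ on a block $[\Lambda s,\Lambda(s+(2\nu+1)N))$ contained in $[2^kn,2^k(n+1))$. The case $v\le0$ is symmetric. For $0\le l\le\nu$, define

$$X_l=[s+(\nu-l)N,\;s+(\nu+l+1)N)\cap\mathbb Z,\qquad m_l=\sum_{m\in X_l}|u[m]|.$$

For $l<\nu$, let $I$ be the union of the intervals $[\Lambda m,\Lambda(m+N))$ over $m\in X_l$. It lies in the block, and each of its points is covered at most $N$ times. Therefore

$$m_l\le N\|y\|_\infty\sum_{i\in I}v[i]=N\|y\|_\infty\sum_mu[m]\sum_{i\in I}y_m[i]\le B(m_{l+1}-m_l).$$

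In the last step, the terms with $m\in X_l$ vanish because $y$ has sum zero. Those with $m\notin X_{l+1}$ vanish because $y_m$ does not meet $I$.

By (6), $m_0\ge\sigma^q$. Since $u$ has norm one over a period, $m_\nu\le(2\nu+1)N$. Hence

$$(1+1/B)^\nu\sigma^q\le(2\nu+1)N.$$

This forces $\nu\le C(q+1)$, with $C$ depending only on $h$. Any $\Lambda((2\nu+1)N+1)$ consecutive integers contain a block of the above form, so the lemma follows. □

### 4.3 The Lower Bound

The following lemma is the main step. It shows that erasing the largest samples never unblocks an element, except possibly at a bounded number of the finest scales.

**Lemma 6** *There is $k_0$ such that the following holds for all $L\ge J$, all $k\ge k_0$ and every thresholding $R$ of $f$. Every element of scale $j\le L-k$ is blocked at depth $k$.*

**Proof :** Put $\alpha_1=1/(3z+3)$. Choose $q_0$ such that

$$C_0(q+1)2^{-q}\le\beta\alpha_1/2\qquad\text{for all }q\ge q_0. \tag{10}$$

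Below, "for large $k$" refers to a bound depending only on $h$ and $F$.

Write $g=g_{bc,n}$ as in (4), with $|c|=k$, and let $Q=2^{-j}[n,n+1]$. An interval of length $\alpha2^{-j}$ contains the scale $j+k$ footprints of at least $\alpha2^k-N-1$ consecutive indices. If the interval lies in $Q$, these indices lie in $[2^kn,2^k(n+1))$.

When $b$ is low-pass, we have

$$\langle f,g_{b,i}\rangle=2^{|b|/2}A_{j+k}F[i],\qquad v[i]=2^{-(j+k)/2}A_{j+k}G[i]. \tag{11}$$

We distinguish three cases.

*Case 1: $b$ is not low-pass.* For $k\ge J$, (3) gives $\langle f,g_{b,i}\rangle=0$ for all $i$. Take a clean interval of length $\beta2^{-j}$ in $Q$. For large $k$, it contains the footprints of $N$ consecutive indices. By (6), one of these has $v[i]\ne0$. By (9), this child has $\langle R,g_{b,i}\rangle=0$. So $g$ is blocked.

*Case 2: $b$ is low-pass and $c=0^r1c'$ with $|c'|\ge q_0$.* The cell $Q$ contains an open interval of length $2^{-j}/(z+1)$ which is free of zeros. Its middle third has length $\alpha_12^{-j}$ and distance at least $\alpha_12^{-j}$ from $Z$. Take a clean interval of length $\beta\alpha_12^{-j}$ inside this third.

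For large $k$, the clean interval contains at least $\beta\alpha_12^k/2$ consecutive footprints. By (8), (9) and (11), the corresponding inner products $\langle R,g_{b,i}\rangle$ are either all zero or all of one strict sign. By Lemma 5 and (10), $v$ takes both signs on the same indices. So $g$ is blocked.

*Case 3: $b$ is low-pass, and $c$ is either low-pass or of the form $0^r1c'$ with $|c'|<q_0$.* Now $G$ is the periodization of $2^{j/2}\omega(2^jx-n)$, where $\omega$ belongs to a fixed finite list. Each $\omega$ is a finite sum as in Lemma 3(b), supported in $[0,N]$.

We claim that there is $\alpha_2>0$ such that every such $G$ admits two intervals $I_+$ and $I_-$ with the following properties:

* Both have length $\alpha_22^{-j}$ and distance at least $\alpha_22^{-j}$ from $Z$.
* On both, $|G|\ge\alpha_22^{j/2}$.
* $FG>0$ on $I_+$ and $FG<0$ on $I_-$.

To see this, use Lemma 3(b) to fix, for each $\omega$, four disjoint closed intervals $I_1<I_2<I_3<I_4$ in $(0,N)$ on which $\omega$ has alternating strict signs. Suppose that $N2^{-j}$ is less than the smallest gap in $Z$. Then periodization causes no overlap, and $2^{-j}[n,n+N]$ contains at most one zero of $F$.

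Work in the coordinate $2^jx-n$. If this zero lies to the left of the midpoint of the gap between $I_2$ and $I_3$, take the pair $I_3,I_4$. Otherwise, or if there is no zero, take the pair $I_1,I_2$. The chosen pair stays a fixed distance from the zeros, and $F$ has the same sign on both of its intervals. This proves the claim for all large $j$. Only finitely many functions $G$ remain. For these, the claim follows from property 3 and continuity.

The functions $x\mapsto2^{-j/2}G(2^{-j}x)$ occurring in this case are uniformly equicontinuous. So by (11), for large $k$, the entry $v[i]$ is nonzero and has the sign of $G$ whenever its footprint lies in $I_+$ or $I_-$. By (8) and (11), $\langle f,g_{b,i}\rangle$ has the sign of $F$ there.

Apply Lemma 4 to $I_+$ and to $I_-$. For large $k$, each of the two clean intervals contains the footprint of a child. By (9), either one of these two children is orthogonal to $R$, or their ratios $\rho_i$ have opposite signs. So $g$ is blocked. □

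We can now show that HRP returns, up to boundedly many terms, the expansion of $f$ in Diracs.

**Theorem 2** *Assume (A), and let $F\in\mathcal V_J$ be admissible. There are constants $k_0$, $C$ and $\kappa>0$, depending only on $h$ and $F$, such that the following holds at every depth $k\ge k_0$.*

*(a) Let $P=2^L\ge2^J$ and $f=A_LF$. With the full dictionary, every run of HRP selects only Diracs during its first $P-C$ iterations. For $0\le n\le P-C$,*

$$\frac{\|R^nf\|^2}{\|f\|^2}\ge\max\left\{1-n\frac{\|f\|_\infty^2}{\|f\|^2},\ \kappa\Big(1-\frac nP\Big)^3\right\}. \tag{12}$$

*Moreover, $P\|f\|_\infty^2/\|f\|^2\to\|F\|_\infty^2/\|F\|_2^2$ as $P\to\infty$.*

*(b) In $L^2[0,1]$, $S(F,G)=0$ for every $G\in\mathcal D_\infty$. Hence $R^nF=F$ for all $n$.*

**Proof :** Take $k_0$ from Lemma 6. Part (b) is that lemma with $R=f$ and $L$ sufficiently large.

For (a), we take $C\ge N2^{k_0}$, so that we may assume $P\ge N2^{k_0}$. Let $R$ be a thresholding of $f$. An element whose word has length $d\ge k_0$ is blocked, by Lemma 6 applied at depth $\min(k,d)$.

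Consider an element $g$ with $1\le d<k_0$. It is supported in a block of at most $N2^{k_0}$ consecutive samples, and its children are Diracs. By Lemma 1(b), it takes both signs. If $g$ is not blocked, then $f$ must also take both signs on this block. By (8), some sample $t$ of the block then satisfies $\operatorname{dist}(t/P,Z)<K/P$. By (7), $f=O(1/P)$ on the whole block. Together with (5), this gives

$$|S(R,g)|\le C_2/P\qquad\text{for every element of scale less than }L. \tag{13}$$

On the other hand, (7) and (8) give

$$|f[t]|\ge\tfrac12\kappa_1\operatorname{dist}(t/P,Z)\qquad\text{whenever }\operatorname{dist}(t/P,Z)\ge K/P. \tag{14}$$

If $C$ is large enough, all but at most $C$ samples therefore have modulus greater than $C_2/P$. While one of these remains, (13) forces HRP to erase a remaining sample of largest modulus. The new residual is again a thresholding. By induction, the first $P-C$ selections are Diracs.

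Each of these steps removes energy at most $\|f\|_\infty^2$, which gives the first bound in (12).

For the second bound, let $m=P-n$ and $s=m/(8z)$. At most $z(2s+1)$ samples satisfy $\operatorname{dist}(t/P,Z)<s/P$. If $C$ is large enough, this number is at most $m/2$, and $s\ge K$. So (14) gives

$$\|R^nf\|^2\ge\frac m2\Big(\frac{\kappa_1s}{2P}\Big)^2.$$

Since $\|f\|^2=P\|F\|_2^2$, the second bound follows. Finally, $\|f\|_\infty\to\|F\|_\infty$ by uniform continuity of $F$. □

## 5 Examples

We describe the signals as functions. The isometry $P^{-1/2}A_L$ transfers each statement to signals of length $P$.

### 5.1 The Offset Tone Signal

Let $\Phi_0$ and $\Phi_1$ be the two low-pass elements of scale one. The two elements of scale zero with the lowest frequencies are

$$1=\frac{\Phi_0+\Phi_1}{\sqrt2},\qquad \Psi=\frac{\Phi_0-\Phi_1}{\sqrt2}.$$

The function $\Psi$ plays the role of a sinusoid of period one. The *offset tone* is the sum of two orthogonal elements

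$$F=\Psi+\theta\cdot1,\qquad 0<\theta<\sqrt2-1.$$

**HRP.** The sequence $A_1\Psi$ alternates between $1$ and $-1$, so no window of $A_1(\Psi-\tau)$ vanishes for any $\tau$. By Lemma 3(a), $\Psi$ is constant on no interval. Since $\Psi(x+1/2)=-\Psi(x)$ and $\|\Psi\|_2=1$, the range of $\Psi$ contains $[-1,1]$. Hence $F$ takes both signs.

By Lemma 3(c), $F$ is admissible for almost every $\theta$ in the stated range. For such $\theta$ and all $k\ge k_0$, HRP begins with $P-O(1)$ Diracs.

**MP.** By (3), the only elements not orthogonal to $\mathcal V_1$ are $\Psi$ and the low-pass elements. Let $G$ be low-pass of scale $j\ge1$. Then $\langle1,G\rangle=2^{-j/2}$. The elements $G$ and $G(\cdot+1/2)$ are orthogonal and have opposite inner products with $\Psi$. Bessel's inequality gives $|\langle\Psi,G\rangle|\le2^{-1/2}$, and so

$$|\langle F,G\rangle|\le\frac{1+\theta}{\sqrt2}<1=\langle F,\Psi\rangle.$$

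Also $\langle F,1\rangle=\theta<1$. Thus MP selects $\Psi$, then the constant, and stops with zero residual.

**BP.** We can write $F=(1-\theta)\Psi+\sqrt2\,\theta\,\Phi_0$. Put $Y=\Psi+(\sqrt2-1)\cdot1$. Then

$$\langle Y,\Psi\rangle=\langle Y,\Phi_0\rangle=1,\qquad |\langle Y,1\rangle|=|\langle Y,\Phi_1\rangle|=\sqrt2-1.$$

For every other element $G$, we have $|\langle Y,G\rangle|\le2^{-1/2}+(\sqrt2-1)/2<1$.

Thus $Y$ is a dual certificate in the sense of [6]. Every expansion of $F$ has $\ell^1$ norm at least $\langle F,Y\rangle$, and equality requires that it use only $\Psi$ and $\Phi_0$. So BP has a unique solution, and this solution has two terms.

Two is the smallest possible number of elements in such an example. Since $S(g,g)=1$, inequality (5) shows that HRP recovers a single element in one step.

### 5.2 The Plateau Signal

The next example shows that even the constant in (1) cannot be improved on signals of bounded sparsity in the full dictionary.

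Given $\varepsilon>0$, take a continuous periodic function $U_0$ which takes both signs and satisfies $\|U_0\|_\infty^2<(1+\varepsilon)\|U_0\|_2^2$. For instance, $U_0$ may equal one except for a narrow dip to $-1$.

The functions $\sum_iU_0(2^{-J}i)\phi(2^Jx-i)$ converge uniformly to $U_0$. Fix a large $J$, and perturb the $2^J$ coefficients slightly so that they are distinct. By Lemma 3(a), the result is constant on no interval. By Lemma 3(c), adding a suitable small constant gives an admissible $F$ which still satisfies $\|F\|_\infty^2<(1+\varepsilon)\|F\|_2^2$.

For $k\ge k_0$ and all large $P$, (12) now gives

$$\|R^nf\|^2\ge\Big(1-(1+\varepsilon)\frac nP\Big)\|f\|^2\qquad\text{for all }n.$$

For $n>P-C$ this holds because the right side is negative. The signal is a combination of at most $2^J$ elements, and both $J$ and $k_0$ are independent of $P$.

## 6 Consequences for Computational Complexity

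At a fixed depth, an HRP iteration with wavelet packets costs $O(P\log P)$ operations [9], the same order as an MP iteration. The numbers of iterations, however, can be very different.

Fix a relative error $\eta\in(0,1)$. By (1), $\lceil2P\ln(1/\eta)\rceil$ iterations of HRP always suffice. On an admissible offset tone with $k\ge k_0$, the first bound in (12) shows that $\Omega(P)$ iterations are necessary. The worst case over sums of two elements is therefore $\Theta(P)$ at these depths, the same order as the worst case over all signals. The second bound in (12) shows that at least $(1-O(\eta^{2/3}))P-C$ iterations are needed. MP needs two.

Reoptimizing the coefficients by orthogonal projection after each selection does not help. Distinct Diracs are orthonormal, so the residuals in Theorems 1 and 2 would be unchanged.

## 7 Conclusion

The sign test in HRP is meant to prevent the introduction of features that are absent from the signal. With wavelet packets other than the two tap ones, it can also reject every coarse element of a sparse signal, and continue to do so as the samples are removed.

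For Daubechies and Symmlet packets other than Haar, at sufficiently large depth, this has two consequences. The factor $1-1/P$ is asymptotically sharp on signals of bounded sparsity, and convergence fails in $L^2[0,1]$ on a sum of two elements. For truncated dictionaries, a linear lower bound holds at every positive depth.

Our value of $k_0$ is not explicit, and the full dictionary at small depths such as $k=1,2$ is not settled by these results. The arguments rely on patterns that change sign, so they do not apply to B-spline dictionaries.

## A Absolute Continuity of Daubechies Scaling Functions

Continuity of $\phi$ and orthonormality of its translates are classical for the Daubechies and Symmlet filters with $m\ge2$ vanishing moments [3, Chapters 6 and 7]. Absolute continuity is also a standard consequence of their regularity estimates. We recall the argument.

For $m\ge3$, we use the following bound from [3, Section 7.1]:

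$$|\hat\phi(\xi)|\le C(1+|\xi|)^{-m+\log_4p_m(3/4)},\qquad p_m(y)=\sum_{i<m}\binom{m-1+i}{i}y^i.$$

It depends only on the modulus of the frequency response, so it also covers Symmlets. We have $p_3(3/4)=53/8<8$, and in general

$$p_m(3/4)\le(3/2)^{m-1}p_m(1/2)=3^{m-1}.$$

The decay exponent therefore exceeds $3/2$ for every $m\ge3$. Hence $\phi'\in L^2$, and $\phi$ is absolutely continuous.

For $m=2$, up to reflection,

$$a(\zeta):=\sqrt2\sum h[n]\zeta^n=\tfrac14(1+\zeta)^2\big((1+\sqrt3)+(1-\sqrt3)\zeta\big).$$

The sequence $u_j=A_j\phi$ has generating polynomial $\prod_{i<j}a(\zeta^{2^i})$. Let $\Delta$ denote the forward difference. Multiplying this polynomial by $(1-\zeta)^2$ gives $\|\Delta^2u_j\|_1\le4(\sqrt3/2)^j$.

The first differences are refined by the mask $a(\zeta)/(1+\zeta)$, whose even and odd coefficients each sum to $1/2$. Let $\phi_j$ be the piecewise linear function with $\phi_j(2^{-j}i)=u_j[i]$. Then

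$$\|\phi_{j+1}'-\phi_j'\|_1=\sum_i\Big|\Delta u_{j+1}[i]-\tfrac12\Delta u_j[\lfloor i/2\rfloor]\Big|\le C\|\Delta^2u_j\|_1.$$

These bounds are summable, and $\phi_j\to\phi$ uniformly. So $\phi$ is absolutely continuous.

## References

[1] P. M. Berná. Step-size decay and structural stagnation in greedy sparse learning. arXiv:2603.07703, 2026.

[2] S. S. Chen, D. L. Donoho, and M. A. Saunders. Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.*, 20:33–61, 1998.

[3] I. Daubechies. *Ten Lectures on Wavelets.* SIAM, 1992.

[4] I. Daubechies and J. C. Lagarias. Two-scale difference equations II. Local regularity, infinite products of matrices and fractals. *SIAM J. Math. Anal.*, 23:1031–1079, 1992.

[5] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

[6] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory*, 50:1341–1344, 2004.

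[7] R. Gribonval. A counter-example to the general convergence of partially greedy algorithms. *J. Approx. Theory*, 111:128–138, 2001.

[8] R. Gribonval, E. Bacry, S. Mallat, P. Depalle, and X. Rodet. Analysis of sound signals with high resolution matching pursuit. In *Proc. Int. Symp. on Time-Frequency and Time-Scale Analysis*, pages 125–128, 1996.

[9] S. Jaggi, W. C. Karl, S. Mallat, and A. S. Willsky. High resolution pursuit for feature extraction. *Appl. Comput. Harmon. Anal.*, 5:428–449, 1998.

[10] L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 15:880–882, 1987.

[11] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[12] P. G. Lemarié and G. Malgouyres. Support des fonctions de base dans une analyse multi-résolution. *C. R. Acad. Sci. Paris Sér. I*, 313:377–380, 1991.

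[13] S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 41:3397–3415, 1993.

[14] Y. Meyer. Ondelettes sur l'intervalle. *Rev. Mat. Iberoamericana*, 7:115–133, 1991.

[15] M. Nielsen and D.-X. Zhou. Mean size of wavelet packets. *Appl. Comput. Harmon. Anal.*, 13:22–34, 2002.

[16] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308, 1971.
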